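# Partially Dynamic $(k,z)$-Clustering on Graphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,z)$-clustering problem on a weighted undirected graph asks for $k$ centers that minimize the sum, over all vertices, of the $z$-th power of the distance to the nearest center. Cruciani, Forster, and Skarlatos [CFS26] maintain a constant-factor approximation under edge insertions in total time $\tilde O(km^{1+o(1)}+k^{1+1/c}m)$, for any constant $c\ge1$. Their method does not handle deletions.

We maintain, with high probability, a constant-factor approximation under **either edge deletions or edge insertions** in total time $(m+n)^{1+o(1)}$, **independent of $k$**. The ratio depends only on $z$, and the set of centers undergoes $\tilde O(n)$ changes in total. The same data structure answers queries for every number of centers.

The result follows from a non-adaptive reduction to single-source shortest paths. We draw polylogarithmically many vertex sets before seeing the graph. Approximate distances to these sets determine a constant-factor approximate solution for every $k$, and a change of one distance can be processed in polylogarithmic time. No shortest-path computation is ever restarted or given a new source.

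## 1 Introduction

In the $(k,z)$-clustering problem we choose a set $S$ of at most $k$ points of a metric space so as to minimize $\sum_x d(x,S)^z$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Both are NP-hard, and classical constant-factor approximations include the primal-dual algorithm of Jain and Vazirani [JV01] and the greedy algorithm of Mettu and Plaxton [MP03].

**Graph setting.** When the metric is given by a graph with $n$ vertices and $m$ edges, the algorithm has to compute every distance it uses. Thorup [Tho05] gave a constant-factor approximation for $k$-median in $\tilde O(m)$ time. After work on general $z$ in [TS25, JJLL25], Forster, Nazari, Rao, and Skarlatos [FNRS26] obtained $\tilde O(m)$ time for every constant $z$.

**Dynamic $k$-clustering algorithms.** Under point updates with a distance oracle, a constant-factor approximation for $k$-median can be maintained in $\tilde O(k)$ time per update [BCF25, Fan26]. Edge updates are different, because one of them can alter almost all distances. Cruciani, Forster, Goranci, Nazari, and Skarlatos [CFGNS24] treat $k$-center under insertions or deletions in $kn^{o(1)}$ amortized time.

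The closest work to ours is [CFS26]. Its main theorem maintains an $O(1)$-approximate $(k,z)$-clustering under insertions, against an oblivious adversary, in total time $\tilde O(km^{1+o(1)}+k^{1+1/c}m)$. The ratio grows with the constant $c$. We know of no published algorithm designed for $(k,z)$-clustering under edge deletions.

**Comparison of insertions and deletions.** Under insertions the cost of a fixed solution never rises, so a new solution is needed only after the optimum has dropped substantially. Under deletions a single update can ruin the current solution while hardly changing the optimum. This can happen many times, and the centers must be repaired at once each time. We therefore ask:

> Can a constant-factor approximate $(k,z)$-clustering be maintained in almost-linear total time, for every $k$, under deletions as well as under insertions?

### 1.1 Our Contributions

We show that it can. The central step is a reduction that applies to arbitrary sequences of metrics. An *estimate* for a set $A\subseteq V$ and a point $x$ is a number $\delta_A(x)$ with
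$$d(x,A)\le\delta_A(x)\le 2\,d(x,A).$$

**Theorem 1.1.** *For every constant $z\ge1$ and every $n$-element set $V$, there are a random family $\mathcal A$ of $O(\log^7n)$ subsets of $V$ and a randomized data structure with the following property.*

*Let $d_0,d_1,\dots$ be $\mathrm{poly}(n)$ metrics on $V$, fixed before $\mathcal A$ is drawn, with nonzero distances in $[1,\mathrm{poly}(n)]$. The data structure sees only the estimates $\delta_A(x)$ for $A\in\mathcal A$ and $x\in V$, and each new metric is presented as a batch of changes to them. The estimates may depend on $\mathcal A$, but not on the answers of the data structure. With high probability:*

- *initialization takes $\tilde O(n)$ time, and a batch of $s$ changes takes $\tilde O(s)$ time;*
- *after any batch and for any $k$, the data structure returns an $O(1)$-approximation of the optimal $(k,z)$-clustering cost in $\tilde O(1)$ time, and an $O(1)$-approximate solution in $\tilde O(k)$ time.*

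Since $\mathcal A$ never changes, the estimates can be supplied by partially dynamic single-source shortest paths (SSSP) algorithms. This gives the main result.

**Theorem 1.2.** *Let $z\ge1$ be a constant and $k\ge1$ an integer. Let $G$ be an undirected graph with polynomially bounded positive integer weights that undergoes only edge deletions or only edge insertions. Against an oblivious adversary, a randomized algorithm explicitly maintains, with high probability, an $O(1)$-approximate $(k,z)$-clustering solution in total update time $(m+n)^{1+o(1)}$.*

*The ratio depends only on $z$, and centers are added or removed $\tilde O(n)$ times in total. The algorithm also answers the queries of Theorem 1.1 for every number of centers.*

More precisely, the time is that of $O(\log^7n)$ SSSP instances plus $\tilde O(n)$. For $m\ge n$ this is $n^{o(1)}$ per edge. Under insertions we can also drop the assumption on the adversary.

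**Corollary 1.3.** *Under edge insertions, an $O(1)$-approximate solution can be maintained with high probability against an adaptive adversary in total time $(m+n)^{1+o(1)}$. The solution changes after only $O(\log n)$ of the updates.*

**Comparison with earlier work.** Relative to the main theorem of [CFS26], we remove the dependence on $k$, support deletions, and allow an adaptive adversary for insertions. For deletions the adversary remains oblivious. We have not optimized the constant in the ratio, and it is large.

Several ingredients are known.

- Prices for centers and Lagrangian-multiplier-preserving guarantees come from [JV01]. The radii come from [MP03], in the ball-counting form of [BCIS05].
- Ball sizes are estimated in the manner of Cohen [Coh97]. Identifying an isolated element bit by bit is standard in group testing and streaming [CM05].
- Opening a point with probability proportional to its radius is used in the parallel algorithm of [CGJKV24].
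- The parallel algorithm of Cohen-Addad, Kuhn, and Parsaeian [CKP25] sets aside points that have a nearby point of much smaller radius, and opens an approximate local median near each member of a ruling set. We use both ideas. See [CJJLW26] for later progress on Euclidean inputs.
- Corollary 1.3 uses the sketch switching technique of [BJWY20].

Static clustering algorithms built on few shortest-path computations appear in [Tho05, BIPP18, FNRS26], but they choose sources in response to earlier results. What is new here is that the source sets are fixed in advance, while the solution still has at most $k$ centers and can be repaired locally.

### 1.2 Structure of the Paper

Section 2 gives an overview, and Section 3 fixes notation. Section 4 defines the source sets. Section 5 constructs a bicriteria solution for a fixed price, and Section 6 combines two prices to obtain at most $k$ centers. Section 7 makes the construction dynamic and proves the results above. Three sampling lemmas are proved in Appendix A.

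## 2 Technical Overview

### 2.1 Basis of Our Algorithm

Suppose that a center has price $\lambda$. The radius $r_x$ of a vertex is the least $R$ such that the ball of radius $R$ around $x$ has at least $\lambda/R^z$ vertices. The Mettu–Plaxton algorithm selects well-separated centers so that every $x$ has one within distance $O(r_x)$.

The radii can be estimated from distances to fixed random sets. The obstacle is the selection. To decide whether a vertex still needs a center, one wants its distance to the current centers. That source set keeps gaining members, which a decremental SSSP algorithm does not permit.

### 2.2 Bicriteria Approximation from Fixed Sources

We sample *candidates* at a rate of about $r_x^z\log n/\lambda$ and distinguish two cases.

If the surroundings of a candidate are *sparse*, they contain only polylogarithmically many candidates. Their names and approximate distances can then be decoded from the estimates. We obtain an explicit conflict graph of polylogarithmic degree, in which a maximal independent set is easy to maintain. Its members are the *leaders*.

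If the surroundings are *crowded*, decoding may fail. But then either a much smaller radius occurs nearby, or there are so many nearby candidates that a thin random sample hits them.

The sample is drawn only from candidates that are not close to a leader. An optimal center with a leader of its own accounts for one of our centers. Every other optimal center accounts for at most half of one. The remaining centers are charged to the optimal cost, apart from an additive error below one.

### 2.3 Maintaining at Most $k$ Centers

We use two prices whose ratio is a large constant. The higher price gives at most $k$ centers that cover every vertex within $O(r_x)$. The lower price gives accurate centers for all but $O(\mathrm{OPT}/\lambda)$ optimal clusters. We move the former onto the latter where possible, and fill the remaining places with accurate centers. Each cluster that is left out costs only $O(\lambda)$ more.

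A suitable price is determined by
$$\theta_k=\min_{1\le j\le k}\frac{\mathrm{OPT}_j}{k+1-j}.$$
The algorithm does not know $\theta_k$, so it tries all prices and maintains an upper bound on the cost of each resulting solution. Since $\theta_k$ is monotone in the distances, the price in use has to change only polylogarithmically often.

## 3 Preliminaries

The graph $G=(V,E,w)$ is simple, has $n\ge2$ vertices, and has at most $m$ edges at any time. Its weights are integers in $[1,W]$, where $W\le\mathrm{poly}(n)$ as in [CFS26]. We assume $k<n$, as otherwise $V$ is optimal. Arithmetic operations, including $z$-th powers, have unit cost.

Until Section 7.2, $d$ is any metric on $V$ with nonzero distances in $[1,\Delta]$, where $\Delta\le\mathrm{poly}(n)$. We set $d(x,\emptyset)=\infty$ and
$$B(x,R)=\{y\in V: d(x,y)\le R\},\qquad \mathrm{cost}(S)=\sum_{x\in V}d(x,S)^z,\qquad \mathrm{OPT}_k=\min_{|S|\le k}\mathrm{cost}(S).$$
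There are at most $n^2$ distinct balls.

The notation $\tilde O$ hides factors polylogarithmic in $n$. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on $z$. In particular, $(a+b)^z\lesssim a^z+b^z$ for $a,b\ge0$.

"With high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$. We fix $L=\lceil C\log n\rceil$, where the constant $C$ is large in terms of $z$, $c$, and the polynomial bounds above. Constants hidden by $\lesssim$ do not depend on $C$.

**Lemma 3.1 (partially dynamic SSSP).** *For every constant $\epsilon>0$, there are deterministic algorithms that explicitly maintain $(1+\epsilon)$-approximate distances from a fixed source to all vertices, and report their changes, in total time $m^{1+o(1)}\,\mathrm{polylog}\,W$. This holds for undirected graphs with integer weights in $[1,W]$, under edge deletions [BPS21, Theorem I.1.1] and under edge insertions ([Liu25], as stated in [CFS26, Section 3]).*

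**Lemma 3.2 (Chernoff bounds).** *Let $X$ be a sum of independent random variables in $[0,1]$. If $\mathbb E X\le\nu$, then $\Pr(X\ge2\nu)\le e^{-\nu/3}$. Moreover, $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.*

## 4 Local Information from Fixed Source Sets

The family $\mathcal A$ consists of two kinds of sets. A *level* is an integer $i$ with $0\le i\le\lceil\log_2n\rceil$. The three lemmas below concern one fixed metric, and each holds simultaneously for all valid choices of the estimates.

**Ball sizes.** For each level $i$ and each $\tau\in[L]$, the set $A_{i,\tau}\in\mathcal A$ contains every vertex independently with probability $2^{-i}$. A vertex $x$ *sees level $i$ at radius $R$* if $\delta_{A_{i,\tau}}(x)\le R$ for at least $L/2$ indices $\tau$. Define
$$\mu(x,R)=\max\bigl(\{1\}\cup\{2^{i-2}: x\text{ sees level }i\text{ at radius }R\}\bigr).$$
This is a non-decreasing, right-continuous step function of $R$.

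**Lemma 4.1.** *With high probability, $|B(x,R/2)|/8\le\mu(x,R)\le|B(x,R)|$ for all $x\in V$ and $R\ge0$.*

**Tokens.** Every vertex holds $L$ *tokens*. Each token $a$ has a distinct $O(\log n)$-bit name and an independent uniform *rank* $h_a\in[0,1]$. A token inherits the distances and all other attributes of its vertex. The size $|B|$ of a ball always counts vertices.

Let $\mathrm{tok}(B,p)$ be the number of tokens of rank at most $p$ in $B$. Fix
$$\varepsilon=\frac1{16\cdot32^z},\qquad \eta=\frac{\varepsilon}{32^z}.$$

**Lemma 4.2.** *With high probability, the following hold for every ball $B$ and every $p>0$.*

1. $\mathrm{tok}(B,p)\le4L\max(p|B|,1)$.
2. *If $p\le1$ and $p|B|\ge\eta$, then $\mathrm{tok}(B,p)\ge Lp|B|/4$.*

**Names of nearby tokens.** Let $\sigma=8L^4$. For each level $i$ and each $\tau\in[\sigma L]$, form a set $Z_{i,\tau}$ by keeping every token of rank at most $2^{-i}$ independently with probability $1/\sigma$. For each bit position $j$ and each $\beta\in\{0,1\}$, add to $\mathcal A$ the set of vertices that hold a token of $Z_{i,\tau}$ whose $j$-th bit is $\beta$. Altogether $|\mathcal A|=O(\log^7n)$.

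**Lemma 4.3.** *From the estimates at a vertex $x$, one can compute in $\tilde O(1)$ time a list $N(x)$ of tokens and, for each $a\in N(x)$, a number $\tilde d(x,a)\in[d(x,a),2d(x,a)]$. With high probability, for every $x$ the list $N(x)$ contains every token $a$ with*
$$h_a\cdot|B(x,4d(x,a))|\le L^3.$$

From now on we assume that the conclusions of Lemmas 4.1–4.3 hold.

## 5 Static Bicriteria Approximation at a Fixed Price

A *price* is an integer power of $2^z$. Fix a price $\lambda$.

**Radii and candidates.** The *radius* and the *core* of a vertex $x$ are
$$r_x=\min\{R>0:|B(x,R)|\,R^z\ge\lambda\},\qquad I_x=\{y:d(x,y)<r_x\}.$$
They are used only in the analysis. The algorithm uses $R_x$, the least integer power of two $R$ with $\mu(x,R)R^z\ge\lambda$.

A token $a$ is a *candidate* if $h_a\le R_a^z/\lambda$. Let $Q$ be the set of candidates, and let $q=8\cdot32^zL$.

**Observation 5.1.** *For all vertices $x,y$:*

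1. $|r_x-r_y|\le d(x,y)$ *and* $|I_x|\le\lambda/r_x^z$.
2. *If $y\in I_x$, then $r_y\le2r_x$. If $y\notin I_x$, then $r_y\le2d(x,y)$.*
3. $|B(x,R_x)|\ge\lambda/R_x^z\ge1$ *and* $r_x\le R_x\le16r_x$. *Hence* $R_y\le16(R_x+d(x,y))$.
4. *The core $I_x$ contains at most $q/2$ candidates.*
5. *If primes refer to the price $2^{zi}\lambda$ with $i\ge0$, then $R_x\le R'_x\le2^iR_x$ and $Q'\subseteq Q$.*

*Proof.* The inclusion $B(x,r_x)\subseteq B(y,r_x+d(x,y))$ gives the first inequality of (1). For the second, $I_x=B(x,R)$ for all $R$ slightly below $r_x$. Item (2) follows from (1).

For (3), the inequalities $|B(x,R_x)|R_x^z\ge\lambda$ and $r_x\le R_x$ follow from $\mu(x,R)\le|B(x,R)|$. We have $R_x^z\le\lambda$ because $\lambda^{1/z}$ is a power of two and $\mu\ge1$. Every $R\ge8r_x$ satisfies $\mu(x,R)R^z\ge|B(x,r_x)|r_x^z\ge\lambda$, so $R_x\le16r_x$.

For (4), candidates in $I_x$ have rank at most $p=(32r_x)^z/\lambda$, and $p|I_x|\le32^z$. Apply Lemma 4.2.

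For (5), monotonicity of $\mu$ gives $R'_x\le2^iR_x$, so the rank threshold does not increase with the price. The inequality $R_x\le R'_x$ is immediate. ∎

**Algorithm 1: the structure at price $\lambda$.** Ties are broken by name.

1. Call a candidate $a$ *crowded* if $\mu(a,512R_a)R_a^z\ge L^2\lambda$, and *sparse* otherwise.
2. For each sparse $a$, let
$$\Gamma(a)=\{b\in Q\cap N(a):\tilde d(a,b)\le16R_a\},\qquad \Gamma^\circ(a)=\{b\in\Gamma(a):\tilde d(a,b)\le2R_a\}.$$
3. Call a sparse $a$ *active* if $R_b\ge R_a$ for all $b\in\Gamma(a)$. Distinct active tokens $a,b$ *conflict* if $b\in\Gamma(a)$ or $a\in\Gamma(b)$.
4. Let $M$ be any maximal independent set of the conflict graph on the active tokens. Its members are the *leaders*.
5. A leader $\ell$ *blocks* the candidates in $\Gamma(\ell)$. Let $U$ be the set of unblocked candidates.
6. The *representative* $\mathrm{rep}(\ell)$ of a leader is the vertex of a token $b\in\Gamma^\circ(\ell)$ that minimizes $\sum_{a\in\Gamma^\circ(\ell)}\tilde d(b,a)^z$.
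7. For each vertex $x$ and each candidate $a$, let
$$t_x=\min\{R\ge0:\mu(x,R)\ge\varepsilon\lambda/R_x^z\},$$
$$g(a)=\min\Bigl(\{1\}\cup\bigl\{\tilde d(\mathrm{rep}(\ell),a)^z/R_a^z:\ell\text{ blocks }a\bigr\}\Bigr).$$
Set $T=\sum_{x\in V}t_x^z$ and $\Phi=\frac1L\sum_{a\in Q}g(a)$.

Lemma 5.2 shows that all values of $\tilde d$ used here are available. Note that $t_x\le R_x$ and $|U|\le L\Phi$.

**The bicriteria solution.** Fix a uniformly random order $\pi$ of all tokens, independent of everything else. For a set $X$ of tokens, $\mathrm{Sample}(X)$ consists of its first $\lfloor|X|/q\rfloor$ members in this order. Algorithm 1 never consults $\pi$.

The bicriteria solution is $S_\lambda=\mathrm{rep}(M)\cup\mathrm{Sample}(U)$. Its cardinality is at most
$$\mathrm{size}(\lambda):=|M|+|U|/q.$$

### 5.1 Analysis of the Algorithm

We first establish the properties of the leaders. We then bound the cost of a solution in terms of $T$ and $\Phi$. Finally, we compare $\mathrm{size}(\lambda)$, $T$, and $\Phi$ with an optimal solution.

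#### 5.1.1 Properties of the Leaders

**Lemma 5.2.** *Let $a$ be sparse. Then $|B(a,256R_a)|\le8L^2\lambda/R_a^z$, and for each $x\in B(a,16R_a)$ the list $N(x)$ contains all candidates in $B(a,16R_a)$. Consequently,*
$$Q\cap B(a,8R_a)\subseteq\Gamma(a)\subseteq B(a,16R_a),\qquad Q\cap B(a,R_a)\subseteq\Gamma^\circ(a)\subseteq B(a,2R_a).$$

*Proof.* The size bound follows from Lemma 4.1. A candidate $b\in B(a,16R_a)$ has $R_b\le272R_a$, and $B(x,4d(x,b))\subseteq B(a,144R_a)$. Therefore
$$h_b\,|B(x,4d(x,b))|\le8\cdot272^zL^2\le L^3,$$
and Lemma 4.3 gives $b\in N(x)$. The inclusions follow from $d\le\tilde d\le2d$. ∎

**Lemma 5.3.** *For every vertex $x$ there is a candidate $a$ with $d(x,a)\le2R_x$ and $R_a\le32R_x$.*

*Proof.* We use induction on $R_x$. If some $y\in B(x,R_x)$ has $R_y\le R_x/2$, the candidate obtained for $y$ also works for $x$.

Otherwise $R_y\ge R_x$ throughout this ball. By Lemma 4.2 the ball contains a token $a$ of rank at most $R_x^z/\lambda$. This token is a candidate, and $R_a\le32R_x$ by Observation 5.1(3). ∎

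**Lemma 5.4.**

1. *Conflicting tokens $a,b$ satisfy $R_a=R_b$.*
2. *The balls $B(\ell,3R_\ell)$ for $\ell\in M$ are pairwise disjoint.*
3. *If $\ell\in M$ and $y\in B(\ell,7R_\ell)$, then $R_y\ge R_\ell/32$.*
4. *If $\ell\in M$, then $|\Gamma^\circ(\ell)|\ge L/(4\cdot32^z)$.*

*Proof.* (1) Suppose $b\in\Gamma(a)$, so that $R_b\ge R_a$. If $R_b\ge2R_a$, then $d(a,b)\le8R_b$ and $a\in\Gamma(b)$. This contradicts that $b$ is active.

(2) Distinct leaders $\ell,\ell'$ do not conflict, so $d(\ell,\ell')>8\max(R_\ell,R_{\ell'})$ by Lemma 5.2.

(3) Otherwise $R_y\le R_\ell/64$. Lemma 5.3 then gives a candidate $b\in B(\ell,8R_\ell)$ with $R_b\le R_\ell/2$. This contradicts that $\ell$ is active.

(4) By (3), all tokens in $B(\ell,R_\ell)$ of rank at most $p=(R_\ell/32)^z/\lambda$ are candidates. Since $p|B(\ell,R_\ell)|\ge32^{-z}$, Lemma 4.2 applies. ∎

**Lemma 5.5.** *For every leader $\ell$ and every vertex $c$,*
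$$L\cdot d(\mathrm{rep}(\ell),c)^z\lesssim\sum_{a\in\Gamma^\circ(\ell)}d(a,c)^z.$$

*Proof.* Let $b$ be the token of $\Gamma^\circ(\ell)$ nearest to $c$. Then $d(b,a)\le2d(a,c)$ for all $a\in\Gamma^\circ(\ell)$. With sums over this set, the choice of the representative gives
$$\sum_a d(\mathrm{rep}(\ell),a)^z\le\sum_a\tilde d(b,a)^z\le4^z\sum_ad(a,c)^z.$$
Now sum the inequality $d(\mathrm{rep}(\ell),c)^z\lesssim d(\mathrm{rep}(\ell),a)^z+d(a,c)^z$ over $a$, and use Lemma 5.4(4). ∎

#### 5.1.2 Upper Bound on the Cost

For $\gamma\ge1$, call $S$ a *$\gamma$-cover* if $d(x,S)\le\gamma r_x$ for all $x$. If each member $p$ of an $O(1)$-cover is moved by distance $O(R_p)$, the result is again an $O(1)$-cover, because $R_p\le16(r_x+d(x,p))$.

**Lemma 5.6.** *Let $U=U_1\cup U_2$ be a partition chosen independently of $\pi$. With high probability, $S=M\cup\mathrm{Sample}(U_1)\cup\mathrm{Sample}(U_2)$ is a $2^{28}$-cover. In particular, $S_\lambda$ is an $O(1)$-cover.*

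*Proof.* Condition on everything except $\pi$. If a ball contains at least $2qL$ tokens of $U_i$, then $\mathrm{Sample}(U_i)$ misses it with probability at most
$$(1-2qL/|U_i|)^{\lfloor|U_i|/q\rfloor}\le e^{-L}.$$
So with high probability $S$ meets every ball that contains at least $4qL$ tokens of $U$.

We show that $d(a,S)\le2^{18}R_a$ for every candidate $a$, by induction on $R_a$. If some candidate $b$ has $d(a,b)\le513R_a$ and $R_b\le R_a/2$, the claim follows from the claim for $b$. Assume there is no such $b$.

If $a$ is sparse, it is now active. It is a leader or conflicts with one, so $d(a,M)\le16R_a$ by Lemma 5.4(1).

If $a$ is crowded, the ball $B=B(a,512R_a)$ has at least $L^2\lambda/R_a^z$ vertices. By Lemma 5.3 and our assumption, every $y\in B$ has $R_y\ge R_a/32$. By Lemma 4.2, the ball therefore contains at least $L^3/(4\cdot32^z)\ge4qL$ candidates. If all of them are unblocked, then $S$ meets $B$. Otherwise some leader $\ell$ blocks a candidate $b\in B$, and
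$$d(b,\ell)\le16R_\ell\le16R_b\le256\cdot513\,R_a.$$
In both cases $d(a,S)\le2^{18}R_a$.

Finally, Lemma 5.3 gives $d(x,S)\le(2+2^{23})R_x\le2^{28}r_x$ for every vertex $x$. For $S_\lambda$, take $U_2=\emptyset$ and move each leader to its representative. ∎

For a nonempty set $S$, define its truncated cost on the candidates by
$$f_S(x)=\min\{1,d(x,S)/r_x\}^z,\qquad F(S)=\frac1L\sum_{a\in Q}f_S(a).$$
The next lemma holds for all $S$, including sets that depend on the ranks.

**Lemma 5.7.** *Every $\gamma$-cover $S$ satisfies $\mathrm{cost}(S)\lesssim\gamma^z\,(T+\lambda F(S))$.*

*Proof.* Let $e_x=\min(d(x,S),r_x)$. This function is 1-Lipschitz, $e_x^z=r_x^zf_S(x)$, and $\mathrm{cost}(S)\le\gamma^z\sum_xe_x^z$. Call $x$ *bad* if $e_x>4t_x$. The other vertices contribute at most $4^zT$ to $\sum_xe_x^z$.

Let $x$ be bad. Then $t_x<r_x/4$. Each $y\in B(x,t_x)$ has $e_y\ge\frac34e_x$ and $\frac34r_x\le r_y\le\frac54r_x$, and so $f_S(y)\ge(3/5)^zf_S(x)$. All tokens in $B(x,t_x)$ of rank at most $p=(r_x/2)^z/\lambda$ are candidates. By the definition of $t_x$,
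$$p\,|B(x,t_x)|\ge p\,\varepsilon\lambda/R_x^z\ge\eta.$$
Lemma 4.2 gives at least $\eta L/4$ such tokens. Hence
$$f_S(x)\lesssim\frac1L\sum_{a\in Q\cap B(x,r_x/4)}f_S(a).\tag{1}$$

Repeatedly pick a remaining bad vertex $x$ with the largest $f_S(x)$, and discard every remaining bad $y$ whose ball $B(y,r_y/4)$ meets $B(x,r_x/4)$. Such a $y$ satisfies $d(x,y)\le r_x/2+d(x,y)/4$, so $y\in I_x$. The vertices discarded in this step, which include $x$, thus contribute at most
$$|I_x|\,(2r_x)^zf_S(x)\le2^z\lambda f_S(x).$$
The balls $B(x,r_x/4)$ of the picked vertices are disjoint. By (1), the bad vertices contribute $\lesssim\lambda F(S)$ in total. ∎

**Lemma 5.8.** *If a $\gamma$-cover $S$ contains the representatives of all but at most $\omega$ leaders, then*
$$\mathrm{cost}(S)\lesssim\gamma^z\,(T+\lambda\Phi+\lambda\omega).$$

*Proof.* By Lemma 5.7 it suffices to show $F(S)\lesssim\Phi+\omega$. Let $a$ be a candidate. If $g(a)=1$, then $f_S(a)\le g(a)$. Otherwise let $v$ be the representative that attains $g(a)$. There are three cases.

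- If $v\in S$, then $f_S(a)\le16^zg(a)$.
- If $v\notin S$ and $a\notin I_v$, then $d(v,a)\ge r_a/2\ge R_a/32$. So $f_S(a)\le1\le32^zg(a)$.
- The case $v\notin S$ and $a\in I_v$ occurs for at most $\omega q/2$ candidates, by Observation 5.1(4).

Summing over $Q$ and dividing by $L$ proves the claim. ∎

#### 5.1.3 Size of the Bicriteria Solution

Fix $j$ with $1\le j<n$. Let $O$ be an optimal set of exactly $j$ centers, chosen as a function of the metric alone, and let $D=\mathrm{OPT}_j$.

**Lemma 5.9.** *With high probability, $F(O)\le2\cdot16^z(D/\lambda+1)$.*

*Proof.* Let $X$ be the sum of $f_O(a)$ over all tokens with $h_a\le(16r_a)^z/\lambda$. Then $LF(O)\le X$. Without any conditioning, $X$ is a sum of independent variables in $[0,1]$ with mean at most $16^zLD/\lambda$. Apply Lemma 3.2 with $\nu=16^zL(D/\lambda+1)$. ∎

Assign each vertex $x$ to a nearest center $c\in O$. Call $x$ and its tokens *inner at $c$* if $x\in I_c$, and *outer* otherwise. An outer vertex has $r_x\le2d(x,O)$, and so $f_O(x)\ge2^{-z}$.

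A leader $\ell$ *captures* the centers in $O\cap B(\ell,3R_\ell)$. By Lemma 5.4(2), no center is captured twice. A center is *matched* to $\ell$ if it is the only center that $\ell$ captures. Let $J$ be the number of unmatched centers.

**Observation 5.10.** *If $\ell$ captures $c$, then $\ell$ blocks every candidate in $I_c$, and $R_x\ge R_\ell/32$ for all $x\in I_c$. If $c$ is matched to $\ell$, then also*
$$d(y,c)\le5\min(d(y,O),R_\ell)\qquad\text{for all }y\in B(\ell,2R_\ell).\tag{2}$$

*Proof.* We have $r_c\le4R_\ell$, so $I_c\subseteq B(\ell,7R_\ell)$. Lemmas 5.2 and 5.4(3) give the first statement. For (2), we always have $d(y,c)\le5R_\ell$. If $d(y,O)\le R_\ell$, then the center nearest to $y$ is captured by $\ell$ and hence equals $c$. ∎

**Lemma 5.11.** $\ \mathrm{size}(\lambda)\le j-J/2+2D/\lambda+1/4$.

*Proof.* Let $u$ be the number of uncaptured centers. Exactly $j-J$ leaders capture a single center, and at most $(J-u)/2$ leaders capture several. If $\ell$ captures none, the vertices of $B(\ell,R_\ell)$ contribute at least $\lambda$ to $D$. These balls are disjoint, so
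$$|M|\le j-J+(J-u)/2+D/\lambda.$$

An unblocked inner candidate lies in the core of an uncaptured center, so there are at most $uq/2$ of them. By Lemma 5.9, the number of outer candidates is at most $2^zLF(O)\le\frac q4(D/\lambda+1)$. Therefore
$$|U|/q\le u/2+(D/\lambda+1)/4.$$
Adding the two bounds proves the lemma. ∎

#### 5.1.4 Comparison with the Optimal Cost

**Lemma 5.12.** $\ T+\lambda\Phi\lesssim D+\lambda(J+1)$.

*Proof.* **Bound on $T$.** An outer vertex has $t_x\le R_x\le32d(x,O)$. A vertex inner at $c$ has $t_x\le32r_c$. So the vertices inner at an unmatched center contribute at most $32^z\lambda$ per center.

Let $c$ be matched to $\ell$, and write $B_\ell=B(\ell,R_\ell)$. Let $\rho$ be the least number such that at least half of $B_\ell$ lies within distance $\rho$ of $c$. At least half of $B_\ell$ lies at distance at least $\rho$ from $c$, so (2) gives
$$\rho^z|B_\ell|\lesssim\sum_{y\in B_\ell}d(y,O)^z.$$
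For $x$ inner at $c$, Lemma 4.1 and Observation 5.10 give
$$\mu\bigl(x,2(d(x,c)+\rho)\bigr)\ge\frac{|B_\ell|}{16}\ge\frac{\lambda}{16R_\ell^z}\ge\frac{\varepsilon\lambda}{R_x^z}.$$
Thus $t_x\le2(d(x,O)+\rho)$. Moreover $r_c\ge R_\ell/512$, so $|I_c|\le512^z|B_\ell|$. Hence
$$\sum_{x\text{ inner at }c}t_x^z\ \lesssim\sum_{x\text{ inner at }c}d(x,O)^z+\sum_{y\in B_\ell}d(y,O)^z.$$
The balls $B_\ell$ are disjoint, and so $T\lesssim D+\lambda J$.

**Bound on $\Phi$.** An outer candidate has $g(a)\le1\le2^zf_O(a)$. At most $Jq/2$ candidates are inner at unmatched centers.

Let $a$ be a candidate inner at a center $c$ that is matched to $\ell$. Then $\ell$ blocks $a$, and $R_a\ge\max(r_a,R_\ell/32)$. The triangle inequality gives
$$g(a)\lesssim f_O(a)+\bigl(d(c,\mathrm{rep}(\ell))/R_\ell\bigr)^z.$$
There are at most $q/2\lesssim L$ such candidates for this center. By Lemma 5.5, their second terms sum to
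$$\lesssim\sum_{b\in\Gamma^\circ(\ell)}\bigl(d(b,c)/R_\ell\bigr)^z\le15^z\sum_{b\in\Gamma^\circ(\ell)}f_O(b).$$
The last step uses (2) and $r_b\le3R_\ell$. The sets $\Gamma^\circ(\ell)$ are disjoint, so $\Phi\lesssim F(O)+J$. Lemma 5.9 completes the proof. ∎

Combining Lemmas 5.6, 5.8, and 5.12 gives the following.

**Corollary 5.13.** *There is a constant $c_1\ge1$, depending only on $z$, such that*
$$\mathrm{cost}(S_\lambda)\le c_1\bigl(D+\lambda(J+1)\bigr).$$

## 6 From Bicriteria Approximation to $(k,z)$-Clustering

Let $K$ be the least power of $2^z$ with $K\ge2^{z+4}c_1$. It depends only on $z$. Let $\Lambda$ be the set of the $O(\log n)$ prices in $[1/K,\ 2^{z+2}n\Delta^z]$.

For each $\lambda\in\Lambda$ we run Algorithm 1 at the prices $\lambda$ and $K\lambda$. Primes mark the objects at price $K\lambda$. By Observation 5.1(5), $Q'\subseteq Q$. The word "blocked" always refers to the price $\lambda$.

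**Algorithm 2: the list for price $\lambda$.**

1. For a blocked $b\in Q$, let $\varphi(b)$ be the representative of the first leader, by name, that blocks $b$. For $b\in U$, let $\varphi(b)$ be the vertex of $b$.
2. For $\ell'\in M'$, let $\mathrm{anchor}(\ell')$ be the first blocked token, by name, in $\Gamma'^\circ(\ell')$. If there is none, let $\mathrm{anchor}(\ell')=\ell'$.
3. Let
$$Y=\varphi\bigl(\mathrm{anchor}(M')\cup\mathrm{Sample}(U'\cap U)\cup\mathrm{Sample}(U'\setminus U)\bigr).$$
4. The list $\mathcal L_\lambda$ consists of $Y$ followed by $\mathrm{rep}(M)\setminus Y$, each part sorted by a fixed order of $V$.

The list does not depend on $k$. The solution $C(\lambda,k)$ consists of its first $k$ entries, or of all entries if there are fewer. Its *certificate* is
$$\mathrm{cert}(\lambda,k)=\begin{cases}T+\lambda\Phi+\lambda\max(0,|\mathcal L_\lambda|-k)&\text{if }|Y|\le k,\\ \infty&\text{otherwise.}\end{cases}$$

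### 6.1 Approximation Ratio

**Lemma 6.1.** *We have $|Y|\le\mathrm{size}(K\lambda)$ and $|Y\setminus\mathrm{rep}(M)|\lesssim\Phi$. With high probability, $Y$ is an $O(K^{1/z})$-cover at price $\lambda$.*

*Proof.* The first bound follows from the definition of $Y$.

A vertex of $Y\setminus\mathrm{rep}(M)$ comes either from $\mathrm{Sample}(U'\cap U)$ or from a leader $\ell'$ with $\Gamma'^\circ(\ell')\subseteq U$. There are at most $|U|/q$ vertices of the first kind. By Lemma 5.4(2) and (4) at price $K\lambda$, there are at most $4\cdot32^z|U|/L$ of the second kind. Now use $|U|\le L\Phi$.

By Lemma 5.6, the set $M'\cup\mathrm{Sample}(U'\cap U)\cup\mathrm{Sample}(U'\setminus U)$ is an $O(1)$-cover at price $K\lambda$. Passing to anchors moves each $\ell'$ by at most $2R'_{\ell'}$. If $\varphi(b)=\mathrm{rep}(\ell)$ for a leader $\ell$ that blocks $b$, then
$$d(b,\varphi(b))\le18R_\ell\le18R_b\le18R'_b.$$
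So $Y$ is an $O(1)$-cover at price $K\lambda$. Finally, $r'_x\le R'_x\le16K^{1/z}r_x$. ∎

**Corollary 6.2.** *There is a constant $c_2\ge1$, depending only on $z$, such that $\mathrm{cost}(C(\lambda,k))\le c_2\,\mathrm{cert}(\lambda,k)$ for all $\lambda\in\Lambda$ and all $k$.*

*Proof.* If $|Y|\le k$, then $C(\lambda,k)$ contains $Y$ and omits $\max(0,|\mathcal L_\lambda|-k)$ representatives. Distinct leaders have distinct representatives by Lemma 5.4(2). Apply Lemmas 6.1 and 5.8. ∎

It remains to find a price with a small certificate. Recall that
$$\theta_k=\min_{1\le j\le k}\frac{\mathrm{OPT}_j}{k+1-j}.$$
Since $\mathrm{OPT}_j\ge n-j\ge k+1-j$, we have $1\le\theta_k\le\mathrm{OPT}_k\le n\Delta^z$. By definition, every nonempty set $S$ satisfies
$$\mathrm{cost}(S)\ge\theta_k\,(k+1-|S|),\tag{3}$$
where the case $|S|>k$ is trivial. Let $\lambda_k\in\Lambda$ be the unique price with
$$4\theta_k\le K\lambda_k<2^{z+2}\theta_k.$$

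**Lemma 6.3.** *There is a constant $c_3\ge1$, depending only on $z$, such that $\mathrm{cert}(\lambda_k,k)\le c_3\,\mathrm{OPT}_k$.*

*Proof.* Write $\lambda=\lambda_k$ and $\theta=\theta_k$.

**The certificate is finite.** Apply Lemma 5.11 at price $K\lambda$, with the index $j\le k$ that attains $\theta$. This gives
$$|Y|\le\mathrm{size}(K\lambda)\le j+\frac{2\theta(k+1-j)}{K\lambda}+\frac14\le j+\frac{k+1-j}2+\frac14<k+1.$$

**Few centers are unmatched.** Now take $j=k$ and the price $\lambda$, so that $D=\mathrm{OPT}_k$. Applying (3) to $S_\lambda$, and using Lemma 5.11 and Corollary 5.13, we obtain
$$\theta\,(J/2-2D/\lambda)\le\mathrm{cost}(S_\lambda)\le c_1(D+\lambda)+c_1\lambda J.$$
The choice of $K$ ensures that $c_1\lambda\le\theta/4$. In particular $\lambda\le D$. Rearranging gives
$$J\le\frac{4c_1(D+\lambda)}{\theta}+\frac{8D}{\lambda}\le\frac{10D}\lambda.$$

**The certificate is small.** Lemma 5.12 now yields $T+\lambda\Phi\lesssim D$. By Lemmas 5.11 and 6.1,
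$$|\mathcal L_\lambda|-k=(|M|-k)+|Y\setminus\mathrm{rep}(M)|\lesssim D/\lambda+1+\Phi\lesssim D/\lambda.\qquad∎$$

Define $v_k=c_2\min_{\lambda\in\Lambda}\mathrm{cert}(\lambda,k)$. For a price $\lambda$ that attains this minimum, we have shown
$$\mathrm{OPT}_k\le\mathrm{cost}(C(\lambda,k))\le v_k\le c_2c_3\,\mathrm{OPT}_k.\tag{4}$$

## 7 Partially Dynamic $(k,z)$-Clustering on Graphs

**State of the algorithm.** The family $\mathcal A$, the ranks, and the order $\pi$ are drawn once. We store all objects of Algorithms 1 and 2 at all the prices used.

The *local data* of a vertex $x$ consist of $\mu(x,\cdot)$, $N(x)$, $\tilde d(x,\cdot)$, $R_x$, $t_x$, and the information which tokens of $x$ are candidates and which are sparse. They can be computed from the estimates at $x$ in $\tilde O(1)$ time.

For each price we also store a directed graph $H_\lambda$ on the tokens, with lists of in-neighbors and out-neighbors. It has an arc from each sparse candidate $a$ to each token $b\in N(a)$ with $\tilde d(a,b)\le16R_a$, whether or not $b$ is a candidate. The arcs leaving $a$ depend only on the local data of its vertex.

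### 7.1 Analysis of the Update Time

**Lemma 7.1.** *All in-degrees and out-degrees of $H_\lambda$ are $\tilde O(1)$.*

*Proof.* The out-degree of $a$ is at most $|N(a)|=\tilde O(1)$.

Fix a token $b$ and an in-neighbor $a$ with $R_a=R$. Every in-neighbor of $b$ with this value of $R$ lies in $B(a,32R)$ and has rank at most $R^z/\lambda$. By Lemmas 5.2 and 4.2, there are at most $32L^3$ such tokens. Since $\lambda/n\le R^z\le\lambda$, only $O(\log n)$ values of $R$ are possible. ∎

**Lemma 7.2.** *A batch of $s$ estimate changes can be processed in $\tilde O(s)$ time. It causes $\tilde O(s)$ insertions and deletions in the lists $\mathcal L_\lambda$.*

*Proof.* Call a token *touched* if an estimate at its vertex has changed. We recompute the local data and the outgoing arcs of the $\tilde O(s)$ touched tokens. Let $H$ be the undirected union of all graphs $H_\lambda$ before and after the batch. Its maximum degree is $\tilde O(1)$ by Lemma 7.1.

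The sets $\Gamma(a)$ and $\Gamma^\circ(a)$, the activity of $a$, and the representative that $a$ would have as a leader depend only on the local data of $a$ and its neighbors in $H$. We can therefore update them, and the conflict graphs, within two hops of the touched tokens.

To repair $M$, let $X$ be the set of tokens whose activity or incident conflict edges have changed. Remove $X$ from $M$. Then scan, by name, the tokens of $X$ and their old and new conflict neighbors. Add each scanned token that is active and has no neighbor in $M$.

The result is independent, because every new edge has both endpoints in $X$. It is maximal, because an unscanned active token keeps its membership in $M$ or its old neighbor in $M$. The repair does not consult $\pi$.

The blocked status of a token $b$, and the values $g(b)$ and $\varphi(b)$, depend only on its local data and on the leaders among its in-neighbors, together with their representatives. An anchor depends only on the out-neighbors of its leader. So all of these change only within $O(1)$ hops of the touched tokens, and we recompute them there. The sums $T$ and $\Phi$ are updated accordingly.

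We keep $U'\cap U$ and $U'\setminus U$ in balanced search trees with subtree sizes, ordered by $\pi$. One change to either set causes $O(1)$ changes to its sample. We maintain $Y$ with a multiplicity counter at each vertex, and we keep $\mathcal L_\lambda$ in another such tree. ∎

**Proof of Theorem 1.1.** We need the events of Lemmas 4.1–4.3, 5.6, and 5.9 for polynomially many metrics, prices, and values of $j$. The metrics are fixed in advance, and the partitions used in Lemma 5.6 are independent of $\pi$. By a union bound, all these events hold with high probability.

Initialization is a batch in which every token is touched, and Lemma 7.2 gives the update time. A query computes the $O(\log n)$ certificates and returns $v_k$ and, if requested, the corresponding prefix. Inequality (4) gives the approximation guarantee. ∎

### 7.2 Putting Everything Together

Let $\alpha=2(c_2c_3)^2$ and $\Delta=\lceil2\alpha n^2W\rceil$. The constants $c_2$ and $c_3$ do not depend on $\Delta$. We work with the metric $d=\min(\mathrm{dist}_G,\Delta)$.

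**Disconnected graphs.** Suppose $G$ has at most $k$ components. Then its optimum is at most $n(nW)^z$, so any $\alpha$-approximate solution for $d$ costs less than $\Delta^z$. No distance to such a solution is truncated. It therefore has the same cost in $G$, and the two optima agree.

If $G$ has more than $k$ components, every solution has infinite cost in $G$. This case is recognized by $v_k\ge\Delta^z$. It thus suffices to maintain an $\alpha$-approximation for $d$.

**Proof of Theorem 1.2.**

*Supplying the estimates.* For each nonempty $A\in\mathcal A$, take a copy of $G$ and add a source. Join the source to $A$ by edges of weight $1$, and to all other vertices by edges of weight $\Delta+1$. Its distance to $x$ is $1+d(x,A)$.

Run the algorithm of Lemma 3.1 with $\epsilon=1/10$ and subtract $1$ from its output. For $x\notin A$ this gives a number $e$ with $d(x,A)\le e\le1.2\,d(x,A)$. For $x\in A$ we set $\delta_A(x)=0$. All instances together take $(m+n)^{1+o(1)}$ time.

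For $x\notin A$ we set $\delta_A(x)=1.25e$. We keep this value as long as the current $e$ satisfies $e\le\delta_A(x)\le1.6e$, and otherwise reset it to $1.25e$. The value is always a valid estimate.

Between consecutive resets, $d(x,A)$ is multiplied by more than $25/24$ or by less than $15/16$. This distance is monotone over time and lies in $[1,\Delta]$, so each estimate is reset $O(\log n)$ times. Hence there are $\tilde O(n)$ estimate changes in total. By Lemma 7.2, they cost $\tilde O(n)$ time and cause $\tilde O(n)$ list changes.

*Maintaining one explicit solution.* Call $\lambda\in\Lambda$ *acceptable* if $\mathrm{cert}(\lambda,k)\le c_3v_k$. By Corollary 6.2 and (4), an acceptable price satisfies
$$\mathrm{cost}(C(\lambda,k))\le(c_2c_3)^2\,\mathrm{OPT}_k.$$
By Lemma 6.3 and (4), the price $\lambda_k$ is always acceptable.

We keep a current price $\lambda$ and output $C(\lambda,k)$. Whenever $\lambda$ is not acceptable after an update, we advance through $\Lambda$ in a fixed cyclic order until we reach an acceptable price.

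Every $\mathrm{OPT}_j$ is non-decreasing under deletions and non-increasing under insertions, and so is $\theta_k$. Thus $\lambda_k$ changes at most $|\Lambda|$ times. While $\lambda_k$ stays fixed, the cyclic scan cannot move past it, and so it makes at most $|\Lambda|$ steps. The current price therefore changes $O(\log^2n)$ times.

Each change of price takes $\tilde O(k)$ time and replaces at most $k$ centers. At a fixed price, one list operation changes the first $k$ entries by $O(1)$ elements, which the search tree finds in $\tilde O(1)$ time. The output thus undergoes $\tilde O(n)$ changes and is maintained in $\tilde O(n)$ additional time. ∎

**Proof of Corollary 1.3.** Use one copy of the data structure to compute an initial solution and its bound $v=v_k$. Then proceed in phases.

At the start of a phase, build a fresh, independent copy on the current graph. Keep the output unchanged until this copy reports $v_k\le v/2$. At that moment, output the solution from (4), set $v=v_k$, and end the phase.

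Condition on the past and on the adversary's random choices. The insertions that the adversary would make if the output never changed again form a fixed sequence, which is independent of the fresh copy. The actual sequence agrees with it until the phase ends. So the copy satisfies its guarantees throughout the phase with high probability.

Insertions do not increase the cost of the stored solution. During a phase, this cost is therefore at most
$$v<2v_k\le\alpha\,\mathrm{OPT}_k.$$
The bound $v$ halves in each phase and lies in $[1,\alpha n\Delta^z]$. Hence there are $O(\log n)$ phases, each taking $(m+n)^{1+o(1)}$ time. ∎

## Appendix A: Missing Proofs

**Proof of Lemma 4.1.** A ball with at most $2^{i-2}$ vertices meets $A_{i,\tau}$ with probability at most $1/4$. A ball with at least $2^i$ vertices meets it with probability at least $1-1/e$. Apply Hoeffding's inequality and a union bound over all balls and levels. With high probability, every ball of the first kind meets fewer than $L/2$ of the sets at level $i$, and every ball of the second kind meets at least $L/2$ of them.

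If $x$ sees level $i$ at radius $R$, then $B(x,R)$ meets at least $L/2$ of these sets, so $|B(x,R)|>2^{i-2}$. This proves the upper bound.

For the lower bound, choose $i$ with $2^i\le|B(x,R/2)|<2^{i+1}$. Estimates are at most twice the true distances, so $x$ sees level $i$ at radius $R$. Hence $\mu(x,R)\ge2^{i-2}\ge|B(x,R/2)|/8$. ∎

**Proof of Lemma 4.2.** First let $p$ be a power of two in $[\eta/(2n),1]$. The variable $\mathrm{tok}(B,p)$ is binomial with mean $Lp|B|$. By Lemma 3.2, it exceeds $2L\max(p|B|,1)$ with probability at most $e^{-L/3}$. If $p|B|\ge\eta/2$, it is below $Lp|B|/2$ with probability at most $e^{-\eta L/16}$. Take a union bound over all balls and all these powers of two.

For general $p\le1$, round up to one of these powers to obtain the first statement, and round down to obtain the second. For $p>1$ the first statement is trivial. ∎

**Proof of Lemma 4.3.** Fix $x$ and a set $Z=Z_{i,\tau}$. Let $\delta_{j,\beta}$ be the estimate at $x$ for the source set defined by $Z$, bit position $j$, and value $\beta$. Compute
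$$u=\max_j\min_\beta\delta_{j,\beta},\qquad u^+=\min_j\max_\beta\delta_{j,\beta}.$$
If $2u<u^+$, form the name whose $j$-th bit is the value $\beta$ that minimizes $\delta_{j,\beta}$. Add that token to $N(x)$ with $\tilde d=u$. If a token is found several times, keep its smallest value.

*Every entry is correct.* Suppose $2u<u^+$. Then $u<\infty$, so $Z$ is nonempty. Let $a$ be a token of $Z$ nearest to $x$, with bits $a_j$. For every $j$,
$$d(x,a)\le\min_\beta\delta_{j,\beta}\le\delta_{j,a_j}\le2d(x,a).$$
So $d(x,a)\le u\le2d(x,a)$. Also $\delta_{j,a_j}\le2u<\max_\beta\delta_{j,\beta}$, and hence the decoded name is that of $a$.

*Every required token is found.* Condition on ranks for which Lemma 4.2 holds. Let $B=B(x,4d(x,a))$ and suppose $h_a|B|\le L^3$. Let $i$ be the largest level with $h_a\le2^{-i}$. Then $2^{-i}\le\max(2h_a,1/n)$, so $\mathrm{tok}(B,2^{-i})\le8L^4=\sigma$.

For each $\tau$, the token $a$ is the only member of $Z_{i,\tau}$ in $B$ with probability at least
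$$\frac1\sigma\Bigl(1-\frac1\sigma\Bigr)^{\sigma-1}\ge\frac1{e\sigma}.$$
When this happens, $u\le2d(x,a)$ and $u^+>4d(x,a)$, so $a$ is decoded. All $\sigma L$ trials fail with probability at most $e^{-L/e}$. A union bound over $x$ and $a$ completes the proof. ∎
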